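# A short convergence proof for Newton methods for two classes of nonsmooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gao's Newton and approximate Newton methods for equations built from finite maxima of $C^1$ functions and from $C^1$ compositions of such maxima. A short proof of his local convergence theorems is given under the original assumption that all Newton matrices at the solution are nonsingular. Both the Q-linear convergence for small matrix errors and the Q-superlinear convergence for vanishing matrix errors are read off from a single limit. Only elementary differential calculus is used.

*Keywords:* nonsmooth equations, approximate Newton method, max-type function, smooth piece, local convergence

*MSC 2020:* 65H10, 90C30

## 1. Introduction

Newton methods for a nonsmooth equation $H(x)=0$, where $H\colon\mathbb R^n\to\mathbb R^n$, have the form

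$$x^{k+1}=x^k-W_k^{-1}H(x^k), \tag{1.1}$$

and differ in the matrix $W_k$ that stands in for the Jacobian. Qi and Sun [7] took it from the Clarke generalized Jacobian. Gao [3] treated $H=G\circ F$, where $G$ is $C^1$ and each component of $F$ is a maximum of finitely many $C^1$ functions, and formed $W_k$ from the gradients of any functions attaining the maxima. His main result, Theorem 3.1 of [3], gives local convergence when all such matrices at the solution are nonsingular, and it allows small errors in the gradients.

The proof in [3] combines the semismoothness of max-type functions, a remainder estimate for the composition, a uniform bound for the inverses near the solution, and the Banach perturbation lemma. Two shorter routes are available.

The first is the theory of Newton maps, or Newton derivatives; see [4, Chapter 6] and [1, Chapter 14]. It dispenses with directional derivatives. It still requires the Newton differentiability of a maximum, a nonsmooth chain rule, and a uniform bound for the inverses of the perturbed matrices.

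The second, which is closest to ours, goes back to Kojima and Shindo [5]; see also [2, Section 7.2]. A step for a piecewise smooth equation is viewed as a step for one smooth piece having the same solution. To obtain Gao's theorem in this way, one finds a neighbourhood in which only the pieces active at the solution occur, proves a one-step estimate for the smooth Newton method with a perturbed matrix, and chooses constants that serve all the pieces.

We keep the idea of Kojima and Shindo. Our formula (3.6) for the error of a step is also classical; compare [6, Section 10.2]. The simplification is to study one step along an *arbitrary* sequence tending to the solution, before considering any iteration. Along such a sequence the piece may be taken to be fixed, and then the matrices converge to one nonsingular matrix. This one fact replaces the neighbourhood of active pieces, the uniform inverse bound, the perturbation estimate and the choice of constants. The outer function and the matrix errors need no separate treatment. No result of nonsmooth analysis and no convergence theorem for the smooth Newton method is invoked.

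Section 2 describes the methods for max-type functions in terms of smooth pieces. Section 3 proves the theorem for compositions and obtains the max-type theorem as a special case.

We fix norms on $\mathbb R^n$ and $\mathbb R^m$, use the induced matrix norms, and write $JH$ for the Jacobian of a smooth map $H$. A sequence $x^k\to x^*$ converges *Q-linearly* if the quotients $\|x^{k+1}-x^*\|/\|x^k-x^*\|$ are eventually bounded by a constant less than $1$, and *Q-superlinearly* if they tend to $0$. In such quotients, $0/0$ is read as $0$.

## 2. Equations of max-type functions

Let $J_1,\dots,J_m$ be finite nonempty sets, and let $f_{ij}\colon\mathbb R^n\to\mathbb R$ be continuously differentiable for $j\in J_i$, $i=1,\dots,m$. They define the continuous map

$$F(x)=\Big(\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x)\Big)^T. \tag{2.1}$$

The *pieces* of $F$ are the finitely many $C^1$ maps

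$$F_\sigma=(f_{1j_1},\dots,f_{mj_m})^T,\qquad \sigma=(j_1,\dots,j_m)\in J_1\times\dots\times J_m.$$

The differential $\partial_*F(x)$ of [3] consists of the matrices whose $i$-th row, for every $i$, is the gradient at $x$ of some $f_{ij}$ attaining the $i$-th maximum at $x$. In terms of pieces, this definition reads

$$\partial_*F(x)=\{JF_\sigma(x)\mid F_\sigma(x)=F(x)\}. \tag{2.2}$$

For $m=n$, the approximate Newton method for the equation $F(x)=0$ is

$$x^{k+1}=x^k-U_k^{-1}F(x^k), \tag{2.3}$$

where $U_k\in\mathbb R^{n\times n}$ approximates some $V_k\in\partial_*F(x^k)$. The choice $U_k=V_k$ gives the Newton method. The convergence of both is stated in Corollary 3.1 below.

## 3. Equations of smooth compositions of max-type functions

Let $F$ be given by (2.1), with $m$ arbitrary, and let $G\colon\mathbb R^m\to\mathbb R^n$ be continuously differentiable. For the equation

$$G(F(x))=0, \tag{3.1}$$

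the approximate Newton method of [3] is

$$x^{k+1}=N(x^k,U_k),\qquad N(x,U)=x-[JG(F(x))\,U]^{-1}G(F(x)), \tag{3.2}$$

where $U_k\in\mathbb R^{m\times n}$ approximates some $V_k\in\partial_*F(x^k)$. Again, $U_k=V_k$ gives the Newton method. The hypothesis of [3] is the following.

**(A)** The point $x^*$ solves (3.1), and $JG(F(x^*))V$ is nonsingular for every $V\in\partial_*F(x^*)$.

We measure one step by the quotient

$$q(x,U)=\frac{\|N(x,U)-x^*\|}{\|x-x^*\|},$$

and put $q(x,U)=+\infty$ if $JG(F(x))U$ is singular. A finite value of $q$ thus includes the assertion that the step is defined. If the step is defined and $x=x^*$, then $N(x,U)=x^*$ and $q(x,U)=0$.

**Lemma 3.1.** *Assume* (A). *For any sequences with $x^k\to x^*$, $V_k\in\partial_*F(x^k)$ and $\|U_k-V_k\|\to0$, not necessarily generated by* (3.2), *we have*

$$q(x^k,U_k)\to0. \tag{3.3}$$

*Proof.* By (2.2), for each $k$ we can choose $\sigma$ such that

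$$F(x^k)=F_\sigma(x^k),\qquad V_k=JF_\sigma(x^k). \tag{3.4}$$

This divides the indices $k$ into finitely many classes, and it suffices to prove (3.3) along each infinite class. So we may assume that $\sigma$ does not depend on $k$.

Letting $k\to\infty$ in (3.4) gives $F(x^*)=F_\sigma(x^*)$. Hence the smooth map $G\circ F_\sigma$ vanishes at $x^*$, and its Jacobian there, $A=JG(F(x^*))JF_\sigma(x^*)$, is nonsingular by (2.2) and (A). Put $e^k=x^k-x^*$. By (3.4), the continuity of the Jacobians and the definition of the derivative,

$$W_k:=JG(F(x^k))U_k\to A,\qquad G(F(x^k))=G(F_\sigma(x^k))=Ae^k+o(\|e^k\|). \tag{3.5}$$

By Cramer's rule, $W_k^{-1}$ exists for large $k$ and tends to $A^{-1}$. Therefore

$$N(x^k,U_k)-x^*=(I-W_k^{-1}A)e^k+o(\|e^k\|), \tag{3.6}$$

and $I-W_k^{-1}A\to0$. This proves (3.3). $\square$

The two assertions of Gao's theorem now follow from the $\varepsilon$–$\delta$ form and the sequential form of this limit.

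**Theorem 3.1** ([3, Theorem 3.1]). *Under* (A) *there are $\varepsilon>0$ and $\Delta>0$ with the following property. Let $\|x^0-x^*\|\leqslant\varepsilon$, and at every step let $U_k$ satisfy*

$$\|U_k-V_k\|\leqslant\Delta\quad\text{for some }V_k\in\partial_*F(x^k). \tag{3.7}$$

*Then all steps of* (3.2) *are defined, and $x^k\to x^*$ Q-linearly. If in addition $\|U_k-V_k\|\to0$, in particular for the Newton method, the convergence is Q-superlinear.*

*Proof.* There is $\delta>0$ such that $q(x,U)\leqslant\frac12$ whenever $\|x-x^*\|\leqslant\delta$ and $\|U-V\|\leqslant\delta$ for some $V\in\partial_*F(x)$. Otherwise, counterexamples for $\delta=1,\frac12,\frac13,\dots$ would contradict Lemma 3.1.

Take $\varepsilon=\Delta=\delta$. By induction, every iterate lies within $\delta$ of $x^*$, every step is defined, and

$$\|x^{k+1}-x^*\|\leqslant\tfrac12\|x^k-x^*\|.$$

Thus $x^k\to x^*$ Q-linearly. If $\|U_k-V_k\|\to0$, then Lemma 3.1 applies to the iterates themselves, and (3.3) is the definition of Q-superlinear convergence. $\square$

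**Corollary 3.1** ([3, Theorem 2.1]). *Let $m=n$ and $F(x^*)=0$, and let every matrix in $\partial_*F(x^*)$ be nonsingular. Then the conclusions of Theorem 3.1 hold for the method* (2.3).

*Proof.* Take $G$ to be the identity. $\square$

**Remark 3.1.** The theorem asserts only the existence of $\Delta$, but the proof in [3] also supplies a value. Although this is not needed above, our argument recovers that value and allows a larger one. Assume (A), and put

$$B=JG(F(x^*)),\qquad \kappa=\max_{V\in\partial_*F(x^*)}\|(BV)^{-1}B\|>0.$$

We claim that *Theorem 3.1 holds for every $\Delta\in(0,1/(2\kappa))$, with $\varepsilon$ depending on $\Delta$.*

Fix $\alpha$ with $\kappa\Delta/(1-\kappa\Delta)<\alpha<1$. By the induction above, it suffices to show that $q(x,U)\leqslant\alpha$ for all $x$ near $x^*$ and all $U$ within $\Delta$ of $\partial_*F(x)$. If this fails, there are $x^k\to x^*$ and $U_k,V_k$ satisfying (3.7) with $q(x^k,U_k)>\alpha$. Pass to a subsequence on which $\sigma$ in (3.4) is fixed and $U_k-V_k$ tends to a matrix $E$. The expansion in (3.5) is unchanged, while now

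$$W_k\to A(I+K),\qquad K=A^{-1}BE,\qquad \|K\|\leqslant\kappa\Delta.$$

Since $\|(I+K)z\|\geqslant(1-\kappa\Delta)\|z\|$ for all $z$, this limit is nonsingular. So (3.6) still holds and gives the contradiction

$$\limsup_{k\to\infty}q(x^k,U_k)\leqslant\|(I+K)^{-1}K\|\leqslant\frac{\kappa\Delta}{1-\kappa\Delta}<\alpha.$$

The choice in [3] is $6\beta\gamma\Delta\leqslant1$, where $\beta$ bounds the norms $\|(BV)^{-1}\|$ and $\gamma\geqslant\|B\|$. It implies $\kappa\Delta\leqslant\frac16$, so it is covered, with the same factor $\alpha=\frac12$ as in [3]. The value $\Delta=1/(2\kappa)$ cannot be allowed in general: for $m=n=1$, $F(x)=G(x)=x$ and $U_k=\frac12$, we have $\kappa=1$, $|U_k-V_k|=\frac12$ and $x^{k+1}=-x^k$.
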